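\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\la}{\lambda}
\newcommand{\ez}{\varepsilon_0}
\newcommand{\rate}{\mathfrak r}
\newcommand{\ind}{\mathbf 1}

\title{Minimax Sample and Oracle Complexity of Surrogate Policies\\ for Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate policy solves a combinatorial problem by passing the output of a statistical model to a linear optimization oracle. Aubin-Frankowski, De Castro, Parmentier and Rudi bounded the excess risk of such policies, trained with a Gaussian perturbation of size $\la$, by the sum of a bias, a statistical error of order $1/(\la\sqrt n)$, and an optimization error. Their bound is at best of order $n^{-1/4}$, assumes a sum-of-squares representation of the objective, and contains an uncontrolled a posteriori term. We determine the minimax rate, under weaker assumptions. Suppose that the model is Lipschitz in its $p$ parameters, and that its output lies within distance $t$ of a wall of the normal fan with probability $O(t^\tau)$. With $n$ instances and $B$ oracle calls in total, the optimal excess risk at perturbation level $\la\geq0$ is of order
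\[
n^{-1/2}+\min\big\{B^{-\tau/p},\ \la^{\tau-p/2}B^{-1/2}\big\}
\]
when $p>2\tau$, which includes every $p\geq3$. Upper and lower bounds match with no logarithmic factor, and the constants do not involve the number of feasible solutions. In the bounded density case, accuracy $\eta$ takes $\eta^{-2}$ instances and $\eta^{-p}$ calls, where the earlier bound needs $\eta^{-4}$ instances and $\eta^{-p}$ passes over them. The algorithm combines multilevel sampling, elimination, and a pruning test based on the convexity of normal cones.
\end{abstract}

\section{Introduction}

\subsection{Learning policies on a budget of oracle calls}

We are given random instances $X$ of the problem
\begin{equation}\label{eq:hard}
\min_{y\in\cY(x)}f^0(y,x),
\end{equation}
where $\cY(x)\subset\R^{d(x)}$ is finite but very large, and the cost $f^0$ is a black box such as a simulator. Linear objectives are assumed to be tractable over $\cY(x)$: an oracle returns
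\begin{equation}\label{eq:lin}
\hat y_x(\theta)\in\operatorname*{argmax}_{y\in\cY(x)}\ \langle y,\theta\rangle .
\end{equation}
A \emph{surrogate policy} is a map $x\mapsto\hat y_x(\psi_w(x))$, where $\psi_w$ is a statistical model with parameter $w\in\cW\subset\R^p$. Its cost is piecewise constant in $w$. Following \citet{berthet}, one smooths it by adding Gaussian noise of size $\la$ to $\psi_w(x)$. We write $\cR_\la(w)$ for the resulting expected cost and $\cR_{n,\la}(w)$ for its average over $n$ training instances. The goal is to minimize $\cR_{\ez}$, where $\ez\geq0$ is a prescribed base level of noise.

This framework was analyzed by \citet{adpr}, hereafter ADPR. They minimize $\cR_{n,\la}$, for some $\la>0$ with $\la\geq\ez$, by the kernel Sum-of-Squares (k-SoS) method with $M$ evaluations and smoothness index $s>p/2$. Their Theorem~1 bounds the excess risk by
\begin{equation}\label{eq:old}
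C\la^\tau\mathrm{polylog}(\la)+O_\Prob\Big[\frac1{\la\sqrt n}+\big(\la\,(M/\log M)^{1/p}\big)^{-(s-p/2)}\Big]+\text{an a posteriori error}.
\end{equation}
Here $\tau<1$ under their Uniform Weak moment (UW) property. Under their Uniformly Bounded Density (UBD) property, $\tau=1$ and the polylogarithm disappears. We ask for the best possible guarantee, given $n$ instances and $B$ calls to the oracles for \eqref{eq:lin} and $f^0$.

\subsection{Discussion of the oracle model}

\paragraph{Why count oracle calls?}
They are the expensive operations in training. An evaluation of $\cR_{n,\la}$ is a much larger unit. It involves all $n$ instances, and for $\la>0$ its exact value depends on the cost of every vertex of every polytope $\operatorname{conv}\cY(X_i)$. Our budget $B$ counts single calls on single instances, so it includes the Monte Carlo cost of the Gaussian integrals.

\paragraph{Why not enumerate the solutions?}
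With $\sum_i|\cY(X_i)|$ calls one knows $\cR_{n,\la}$ completely. In combinatorial optimization this number is out of reach. We therefore seek bounds that hold uniformly in $|\cY(x)|$, and optimality is meant in this minimax sense.

\paragraph{What is not claimed?}
Our algorithm is a global search, and its cost is exponential in $p$. The lower bound shows that this is unavoidable under our assumptions. It does not exclude faster rates for a fixed problem or under additional structure. We do not count arithmetic operations or evaluations of $\psi$; see Remark~\ref{rem:arith}.

\subsection{Related works}

\paragraph{Generalization bounds.}
Besides ADPR, the closest work is that of \citet{parmentier}, who perturbs the parameter $w$. \citet{schiffer} survey the area. For linear costs and polyhedral feasible sets, rates close to $n^{-1/2}$ are known when the model has a finite combinatorial dimension \citep{elbalghiti}. In that setting, \citet{gupta} obtain a statistical error that does not depend on the smoothing parameter of their surrogate loss. \citet{balcan21} treat general piecewise structured costs, again through combinatorial dimensions. These dimensions can be infinite for a model that is only Lipschitz in $w$. Anti-concentration of the discontinuities is an established substitute; see \citet{balcan18} and, for its use in bracketing, \citet{block}. Our statistical bound follows this classical route.

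\paragraph{Optimization algorithms.}
When the discontinuities are hyperplanes, the empirical risk can be minimized by enumerating its pieces, at a cost that grows with their number \citep{balcan22}. One can also treat the risk as a noisy $\tau$-H\"older function and use a continuum-armed bandit algorithm \citep{kleinberg}, which takes about $\eta^{-2-p/\tau}$ calls for accuracy $\eta$. We show that the factor $\eta^{-2}$ can be removed here.

Our method draws on several known ideas. Multilevel sampling over a parameter grid comes from parametric integration \citep{heinrich}. Refining only the samples that lie near a discontinuity is used for failure probabilities by \citet{elfverson} and \citet{hajiali}. Convexity of optimality regions is a basic tool of parametric optimization \citep{eisner}. We also use likelihood ratio reweighting \citep{rubinstein} and a variant of median elimination \citep{evendar}. The lower bound uses the change of measure of \citet{auer}. To our knowledge, neither the resulting upper bound nor the minimax rate was known.

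\subsection{Contributions}

We improve the three terms of \eqref{eq:old} in Theorem~\ref{thm:main}. The bias loses its polylogarithm. The statistical error becomes $O(n^{-1/2})$ uniformly in $\la$, including $\la=0$. The optimization error is bounded a priori, in terms of single oracle calls, with no sum-of-squares assumption and no differentiability of the model. This third bound is our main contribution.

We then show in Theorem~\ref{thm:lower} that the resulting rate is optimal simultaneously in $n$, $B$ and $\ez$, already for affine models. The only exceptions are the two pairs $(p,\tau)=(1,\frac12)$ and $(2,1)$, where our bounds differ by a factor $\log^3B$. Finally, for integer polytopes, we give a condition under which all constants are polynomial in the dimension of the instances.

\subsection{Outline and notation}

Section~\ref{sec:model} describes the model and states the two main theorems. Section~\ref{sec:results} gives the conditions (Section~\ref{sec:cond}), bounds the three errors (Sections~\ref{sec:bias} to~\ref{sec:opt}), and proves the lower bound (Section~\ref{sec:lower}). Four technical lemmas are in Appendix~\ref{app}.

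The Euclidean norm is $\|\cdot\|$, and $\Prob_n$ is the empirical law of the sample. The letter $c_0$ denotes universal constants, and $c$ denotes positive constants depending only on $(p,\tau)$. Both may change from line to line. All maps are assumed measurable, and expectations of suprema are outer expectations when needed. Our $p$ is the $d_\cW$ of ADPR.

\section{The policy model and its optimal guarantees}\label{sec:model}

\subsection{Normal fan and perturbed risks}

The normal cone of $y\in\cY(x)$ is the closed convex cone of directions $\theta$ for which $y$ solves \eqref{eq:lin}. The directions with several maximizers form the \emph{walls} of the normal fan. They are a closed subset of a finite union of hyperplanes.

\begin{de}[Distance to the walls]
Let $\rho_x(\theta)\in[0,\infty]$ be the distance from $\theta$ to the walls of instance $x$, and let $\rho_w(x):=\rho_x(\psi_w(x))$.
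\end{de}

Off the walls, $\rho_x$ is the internal radius of ADPR. We take it to vanish on the walls, in line with their proofs, which use it as a distance.

Given the instance $x$, the perturbation is $Z\sim\mathcal N(0,\mathrm{Id}/d(x))$, as in their Gaussian assumption. In particular $\E\|Z\|^2=1$. Put
\[
g_x(\theta):=f^0(\hat y_x(\theta),x),\qquad F_\la(w,x):=\E_Z\,g_x(\psi_w(x)+\la Z).
\]
For independent copies $X_1,\dots,X_n$ of $X$, the risks are
\[
\cR_\la(w):=\E F_\la(w,X),\qquad \cR_{n,\la}(w):=\frac1n\sum_{i=1}^nF_\la(w,X_i).
\]
The oracle breaks ties by any fixed rule. Under the conditions below, ties have probability zero in $\cR_\la$ for $\la\geq\ez$, so the rule does not affect these risks.

\begin{de}[Learner with budget $B$]
A learner knows $\cW$, $\psi$ and the constants in the conditions. It receives $X_1,\dots,X_n$, makes adaptive and possibly randomized calls $(x,\theta)\mapsto\hat y_x(\theta)$ and $(y,x)\mapsto f^0(y,x)$, and returns $\hat w\in\cW$. It has budget $B$ if the expected total number of calls is at most $B$ on every problem satisfying the conditions.
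\end{de}

\subsection{Guarantees}

\paragraph{Error bounds.}
Let $\mathrm{Exc}(w):=\cR_{\ez}(w)-\inf_\cW\cR_{\ez}$. ADPR state their bound for $\mathrm{Exc}$ plus the misspecification error of the class, which is added to both sides and plays no role here. Their decomposition reads
\begin{equation}\label{eq:decomp}
\mathrm{Exc}(\hat w)\leq
2\underbrace{\sup_\cW|\cR_\la-\cR_{\ez}|}_{\text{Theorem~\ref{thm:bias}}}
+2\underbrace{\sup_\cW|\cR_\la-\cR_{n,\la}|}_{\text{Theorem~\ref{thm:stat}}}
+\underbrace{\cR_{n,\la}(\hat w)-\inf_\cW\cR_{n,\la}}_{\text{Theorem~\ref{thm:opt}}}.
\end{equation}
The conditions of Section~\ref{sec:cond} require a bounded cost, dimensions $d(x)\leq d$, a Lipschitz model, and $\Prob(\rho_w(X)\leq t)\leq\kappa t^\tau$ for $t\geq\ez$. After rescaling, they follow from the conditions of ADPR. Define
\begin{equation}\label{eq:rate}
\rate(B,\la):=
\begin{cases}
\min\big\{B^{-\tau/p},\ \la^{\tau-p/2}B^{-1/2}\big\}&\text{if }p>2\tau,\\
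B^{-1/2}&\text{if }p\leq2\tau,
\end{cases}
\end{equation}
where the second entry of the minimum is $+\infty$ when $\la=0$.

\begin{theo}\label{thm:main}
Assume the conditions of Section~\ref{sec:cond}. Let $\la\in[\ez,1]$, $n\geq1$ and $B\geq1$. Then
\begin{align}
\sup_\cW|\cR_\la-\cR_{\ez}|&\leq3\kappa\la^\tau,\label{eq:m1}\\
\E\sup_\cW|\cR_\la-\cR_{n,\la}|&\leq c_0\sqrt{\frac{p\log(e\kappa d)}{\tau n}}.\label{eq:m2}
\end{align}
If $p\neq2\tau$, the learner of Section~\ref{sec:opt} has budget $B$ and satisfies
\begin{equation}\label{eq:m3}
\E\Big[\cR_{n,\la}(\hat w)-\inf_\cW\cR_{n,\la}\Big]\leq c\,\kappa^{3/2}d^{3}\Big(\rate(B,\la/d)+\frac{\log(2n)}n\Big).
\end{equation}
In particular, with $\la=\ez$,
\begin{equation}\label{eq:m4}
\E\,\mathrm{Exc}(\hat w)\leq C\big(n^{-1/2}+\rate(B,\ez)\big),
\end{equation}
where $C$ depends only on $(p,\tau,\kappa,d)$, and polynomially on $\kappa$ and $d$. If $p=2\tau$, the same holds with $\rate$ multiplied by $\log^3(eB)$ and with $\log^3(2n)$ in place of $\log(2n)$.
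\end{theo}

These bounds in expectation imply the corresponding $O_\Prob$ bounds. The rate \eqref{eq:m4} cannot be improved.

\begin{theo}\label{thm:lower}
Let $p\geq1$, $\tau\in(0,1]$, $\ez\in[0,1]$, $d\geq2p$, $\kappa\geq64p^{3/2}$, $n\geq1$ and $B\geq1$. For every learner with budget $B$, there is a problem satisfying the conditions of Section~\ref{sec:cond}, with $\cW=[0,1]^p$ and $\psi_w$ affine in $w$, on which
\[
\E\,\mathrm{Exc}(\hat w)\geq c\,\big(n^{-1/2}+\rate(B,\ez)\big).
\]
This remains true if calls to the linear oracle are free.
\end{theo}

\paragraph{Comparison with the earlier bound.}
Take $\ez=0$ and $p>2\tau$. To bring \eqref{eq:old} down to $\eta$, one needs $\la\lesssim\eta^{1/\tau}$, hence $n\gtrsim\eta^{-2-2/\tau}$ and $M\gtrsim\eta^{-p/\tau}$. The table charges that method only one call per instance and evaluation, and ignores its logarithms and its a posteriori error.
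\begin{center}
\begin{tabular}{lcc}
\hline
&Instances&Oracle calls\\
\hline
Bound \eqref{eq:old} of ADPR&$\eta^{-2-2/\tau}$&$\eta^{-2-(p+2)/\tau}$\\
Theorem~\ref{thm:main}, optimal by Theorem~\ref{thm:lower}&$\eta^{-2}$&$\eta^{-p/\tau}$\\
\hline
\end{tabular}
\end{center}
For fixed $\la$, the k-SoS term alone can decay faster in $M$ than \eqref{eq:m3} does in $B$, because $M$ counts exact Gaussian integrals. The whole of \eqref{eq:old}, however, is never of smaller order than $n^{-\tau/(2+2\tau)}+M^{-\tau/p}$. So for $p>2\tau$, \eqref{eq:m4} improves on it even if a full evaluation of $\cR_{n,\la}$ is priced as a single call.

\paragraph{The role of the perturbation level.}
For $p>2\tau$, the two theorems say that minimizing $\cR_{\ez}$ to accuracy $\eta$ takes of the order of
\[
\eta^{-2}\max\{\ez,\eta^{1/\tau}\}^{-(p-2\tau)}
\]
calls in the worst case. Thus smoothing lowers the order of the oracle cost only once the bias level $\ez^\tau$ exceeds the accuracy $\eta$. It does not change the order of the sample size.

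\section{Main results}\label{sec:results}

\subsection{The working conditions}\label{sec:cond}

\paragraph{Assumption (Bnd).} For all $x$ and $y\in\cY(x)$, we have $0\leq f^0(y,x)\leq1$ and $1\leq d(x)\leq d$.

\paragraph{Assumption (Lip).} We have $\emptyset\neq\cW\subset[0,1]^p$, and $\|\psi_w(x)-\psi_{w'}(x)\|\leq\|w-w'\|_\infty$ for all $x,w,w'$.

\paragraph{Assumption (Fan).} The base level $\ez$ lies in $[0,1]$, and there are $\kappa\geq1$ and $\tau\in(0,1]$ such that
\[
\Prob\big(\rho_w(X)\leq t\big)\leq\kappa t^\tau\qquad\text{for all }w\in\cW\text{ and }t\geq\ez.
\]

The first two assumptions are normalized forms of those of ADPR. A bounded cost can be mapped affinely into $[0,1]$, and a bounded parameter set into the unit cube. If the model is then $L$-Lipschitz, with $L$ chosen to be at least $\max\{1,\la\}$, divide $\psi$, $\la$ and $\ez$ by $L$. The policies do not change, and $\kappa$ is multiplied by $L^\tau$.

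ADPR also assume that the instances fall into finitely many classes, on each of which $\cY(x)$ is constant. We use this only in items (ii) and (iv) below.

\begin{prop}\label{prop:fan}
Assumption (Fan) holds in each of the following cases.
\begin{itemize}
\item[(i)] \emph{(UW)} For all $w$, $\E\big[(\rho_X(\psi_w(X)+\ez Z)/\sqrt{d(X)})^{-\tau}\big]\leq C_\tau$. Then $\kappa=\max\{1,5C_\tau\}$.
\item[(ii)] \emph{(UBD)} In each class, the laws of $\psi_w(X)$ have uniformly bounded densities, supported in a common compact set. Then $\tau=1$.
\item[(iii)] $\ez>0$. Then $\kappa=\ez^{-\tau}$ is admissible for every $\tau$.
\item[(iv)] $\cY(x)\subset\{0,\dots,m\}^{d(x)}$ and, for all $w$, each coordinate of $\psi_w(X)$ has a density bounded by $\phi$ given the class and the other coordinates. Then $\tau=1$ and $\kappa=\max\{1,2m^2d^{3/2}\phi\}$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $t\geq\ez$ with $t>0$. Given $X$, the event $\|Z\|\leq\sqrt2$ has probability at least $1/2$. Since $\rho_x$ is $1$-Lipschitz, Markov's inequality gives
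\[
\tfrac12\Prob(\rho_w(X)\leq t)\leq\Prob\big(\rho_X(\psi_w(X)+\ez Z)\leq(1+\sqrt2)t\big)\leq(1+\sqrt2)C_\tau t^\tau .
\]
The case $t=\ez=0$ follows by taking a limit.

(ii) The walls lie in finitely many hyperplanes. The $t$-neighborhood of each one meets the compact set in volume $O(t)$.

(iii) In this case $\kappa t^\tau\geq1$ for $t\geq\ez$.

(iv) We use the isolation argument of \citet{mvv}, in the form developed for smoothed analysis by \citet{beier} and \citet{roglin}. Suppose $\rho_x(\theta)\leq t$, and let $y$ be optimal at $\theta$. Some $y'\neq y$ is optimal at a point within distance $t$ of $\theta$. Hence $0\leq\langle\theta,y-y'\rangle\leq\Delta:=tm\sqrt d$. Choose $l$ with $y_l\neq y_l'$.

As a function of the $l$-th coordinate, the optimal value of \eqref{eq:lin} is convex and piecewise affine, with slopes in $\{0,\dots,m\}$. It has at most $m$ breakpoints, which are determined by the class and the other coordinates. One of them lies in $[\theta_l-\Delta,\theta_l+\Delta]$. Otherwise $y$ would be optimal on a neighborhood of this interval, whereas $y'$ beats $y$ just beyond one endpoint, because $|y_l-y'_l|\geq1$. A union bound over $l$ and the breakpoints gives probability at most $d\cdot m\cdot2\Delta\phi$.
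\end{proof}

\begin{example}[Stochastic vehicle scheduling]
In this running example of ADPR, solutions are $0/1$ flows on a graph with $d$ arcs. If each predicted arc weight has conditional density at most $\phi$, item (iv) gives $\kappa=\max\{1,2d^{3/2}\phi\}$. For fixed $p$, Theorem~\ref{thm:main} is then polynomial in the number of arcs. The constants that ADPR derive for UW and UBD contain a factor $|\cY(x)|^2$.
\end{example}

\subsection{Perturbation bias}\label{sec:bias}

\begin{theo}\label{thm:bias}
Under (Bnd) and (Fan), inequality \eqref{eq:m1} holds for all $\la\geq\ez$.
\end{theo}

\begin{proof}
If $\rho_w(X)>\la\|Z\|$, the oracle returns the same solution at $\psi_w(X)+\la Z$ and $\psi_w(X)+\ez Z$, by Lemma~\ref{lem:geom}. So $|\cR_\la(w)-\cR_{\ez}(w)|\leq\Prob(\rho_w(X)\leq\la\|Z\|)$, which is the fan-crossing probability of ADPR. Lemma~\ref{lem:cross} bounds it by $3\kappa\la^\tau$.
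\end{proof}

\subsection{Empirical process control, uniformly in the perturbation}\label{sec:stat}

By Pinsker's inequality, $\mathcal N(\theta,\sigma^2\mathrm{Id})$ and $\mathcal N(\theta',\sigma^2\mathrm{Id})$ are within $\|\theta-\theta'\|/(2\sigma)$ in total variation. Hence, for $\la>0$,
\begin{equation}\label{eq:tv}
|F_\la(w,x)-F_\la(w',x)|\leq\frac{\sqrt d}\la\|w-w'\|_\infty .
\end{equation}
Using this at every scale produces the factor $1/\la$ in \eqref{eq:old}. We use it only at small scales and rely on (Fan) at the others.

\begin{theo}\label{thm:stat}
Under (Bnd), (Lip) and (Fan), inequality \eqref{eq:m2} holds for all $\la\geq\ez$.
\end{theo}

\begin{proof}
Let $r\in(0,1]$. Split $\cW$ into at most $(2/r)^p$ sets of $\ell_\infty$-diameter at most $r$. Fix a point $w_0$ in one of them and put
\[
\omega(x):=\min\Big\{\Prob_Z\big(\rho_{w_0}(x)\leq r+\la\|Z\|\big),\ \sqrt d\,r/\la\Big\}\in[0,1],
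\]
with $r/0=\infty$. By Lemma~\ref{lem:geom} and \eqref{eq:tv}, every $w$ in this set satisfies $|F_\la(w,\cdot)-F_\la(w_0,\cdot)|\leq\omega$.

If $\la\leq\sqrt r$, Lemma~\ref{lem:cross} gives $\E\,\omega(X)\leq3\kappa(r+\la)^\tau\leq6\kappa r^{\tau/2}$. If $\la>\sqrt r$, then $\omega\leq\sqrt d\,r^{\tau/2}$. Since $\omega^2\leq\omega$, the bracket $F_\la(w_0,\cdot)\pm\omega$ has squared $L^2$-width at most $24\kappa\sqrt d\,r^{\tau/2}$ in both cases. The bracketing numbers of $\{F_\la(w,\cdot):w\in\cW\}$ therefore satisfy
\[
\log N_{[\,]}(u)\leq p\log2+\frac{2p}\tau\log\frac{24\kappa\sqrt d}{u^2},\qquad 0<u\leq1 .
\]
Apply \eqref{eq:max1} with envelope $1$.
\end{proof}

\begin{remark}
Without any assumption on the law of $X$, Proposition~\ref{prop:fan}(iii) with $\ez=\la\in(0,1]$ and $\tau=1$ gives the bound $c_0\sqrt{p\log(ed/\la)/n}$.
\end{remark}

\subsection{Optimization error of multilevel elimination}\label{sec:opt}

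Two parameters at distance $r$ lead to different solutions on a fraction $O(r^\tau)$ of the instances. We use this twice. The difference of their costs has variance $O(r^\tau)$, so $r^\tau\eta^{-2}$ draws estimate it to accuracy $\eta$. Moreover, on each draw, only a fraction $O(r^\tau)$ of the $r^{-p}$ cubes of side $r$ need to be examined. Scale $r$ thus costs $\eta^{-2}r^{2\tau-p}$ calls. Scales below $\eta^{1/\tau}$ are negligible, and scales below $\la$ can be handled by reweighting. The next theorem makes this precise.

\begin{theo}\label{thm:opt}
Assume (Bnd), (Lip) and (Fan). Let $\la\in[\ez,1]$ and $\eta\in[\log(2n)/n,1]$, and set
\[
h:=\max\{\la/d,\ \eta^{1/\tau}\},\qquad\beta:=\max\{p-2\tau,0\}.
\]
If $p\neq2\tau$, the algorithm below satisfies
\[
\E\Big[\cR_{n,\la}(\hat w)-\inf_\cW\cR_{n,\la}\Big]\leq c\,\kappa d^{3/2}\eta,
\qquad
\E[\text{number of calls}]\leq c\,\kappa d^{5/2}\eta^{-2}h^{-\beta}.
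\]
If $p=2\tau$, both bounds hold with an extra factor $\log^2(e/\eta)$.
\end{theo}

We condition on the sample until the last step of the proof. Let $\mu$ be the law of $(x,z)$, where $x\sim\Prob_n$ and $z\sim\mathcal N(0,\mathrm{Id}/d(x))$ given $x$. Let $t_0$ and $\hat\kappa$ be as in Lemma~\ref{lem:emp}, which transfers (Fan) to $\Prob_n$, and put $H:=\hat\kappa d^{3/2}\geq1$. The algorithm does not use $\hat\kappa$.

\subsubsection{A multilevel representation of the risk}

Let $r_j:=2^{-j}$ and $J:=\lceil\log_2(1/h)\rceil$. Then
\begin{equation}\label{eq:scales}
h/2<r_J\leq h,\qquad 2d\,r_J\geq\max\{\la,\eta^{1/\tau}\}\geq t_0 .
\end{equation}
Consider the nested partitions of $[0,1]^p$ into dyadic cubes of side $r_j$, for $0\leq j\leq J$. The cubes that meet $\cW$ are the \emph{nodes} of a tree, and those of level $J$ are its \emph{leaves}. Write $Q^-$ for the parent of $Q$, and $Q_j(w)$ for the node of level $j$ containing $w$. Fix $w_Q\in Q\cap\cW$ for each node, and define
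\[
b_Q(x):=g_x(\psi_{w_Q}(x)),\qquad D_Q:=b_Q-b_{Q^-},
\]
with $D_Q:=b_Q$ at the root. For a leaf $Q$, we define a finite set $G_Q\subset Q\cap\cW$ and corrections $U_w$, for $w\in Q\cap\cW$, as follows.
\begin{itemize}
\item \emph{Rough regime: $\la/d<\eta^{1/\tau}$.} Set $G_Q:=\{w_Q\}$ and $U_w:=0$.
\item \emph{Smooth regime: $\la/d\geq\eta^{1/\tau}$.} Let $G_Q$ be an $\eta r_J$-net of $Q\cap\cW$ for $\|\cdot\|_\infty$. With $u:=(\psi_w(x)-\psi_{w_Q}(x))/\la$, set
\[
\Lambda_w(x,z):=\exp\Big(d(x)\langle u,z\rangle-\tfrac12d(x)\|u\|^2\Big),\qquad
U_w(x,z):=\big[g_x(\psi_{w_Q}(x)+\la z)-b_Q(x)\big]\Lambda_w(x,z).
\]
\end{itemize}
The bracket in $U_w$ does not depend on $w\in Q$, and $\Lambda_w$ requires no oracle call. The algorithm minimizes
\[
\bar\cR(w):=\sum_{j=0}^J\E_\mu D_{Q_j(w)}+\E_\mu U_w .
\]

For a node $Q$ of level $j$, say that $(x,z)$ \emph{passes at $Q$} if the linear oracle returns the same solution at the $2d(x)$ points
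\begin{equation}\label{eq:test}
\psi_{w_Q}(x)\pm2\sqrt d\,(r_j+\la\|z\|)\,e_l,\qquad l=1,\dots,d(x),
\end{equation}
where $(e_l)$ is the canonical basis. By Lemma~\ref{lem:geom}, $g_x$ is then constant on the closed ball of radius $r_j+\la\|z\|$ around $\psi_{w_Q}(x)$. This ball contains $\psi_w(x)$ and $\psi_w(x)+\la z$ for all $w\in Q\cap\cW$. Consequently,
\begin{equation}\label{eq:prune}
\text{if $(x,z)$ passes at $Q$, then }
\begin{cases}
D_{Q'}(x)=0&\text{for all strict descendants $Q'$ of $Q$},\\
U_w(x,z)=0&\text{for all }w\in Q\cap\cW.
\end{cases}
\end{equation}
Let $A_Q$ be the set of pairs that do not pass at $Q$. By Lemma~\ref{lem:geom} and \eqref{eq:scales}, on $A_Q$ we have $\rho_{w_Q}(x)\leq2\sqrt d\,r_j(1+2d\|z\|)$. Apply Lemma~\ref{lem:cross} to $\Prob_n$ with $a=2\sqrt d\,r_j$ and $b=4d^{3/2}r_j$. Since $t_0\leq a+b\leq6d^{3/2}r_j$, it gives
\begin{equation}\label{eq:active}
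\mu(A_Q)\leq\E_\mu\big[e^{4\|z\|}\ind_{A_Q}\big]\leq cHr_j^\tau .
\end{equation}

\begin{lem}\label{lem:approx}
Let $G$ be the union of the sets $G_Q$. For every $w\in\cW$,
\[
\cR_{n,\la}(w)-\inf_\cW\cR_{n,\la}\leq\bar\cR(w)-\min_G\bar\cR+cH\eta .
\]
\end{lem}

\begin{proof}
Let $Q$ be the leaf containing $w$. The sum of the $D_{Q_j(w)}$ telescopes to $b_Q$.

In the rough regime, $g_x(\psi_w(x)+\la z)=b_Q(x)$ outside $A_Q$. Hence $|\bar\cR(w)-\cR_{n,\la}(w)|\leq cHr_J^\tau\leq cH\eta$. Also $\bar\cR$ is constant on each leaf, so $\min_G\bar\cR=\inf_\cW\bar\cR$.

In the smooth regime, $\Lambda_w(x,\cdot)$ is the density of the law of $Z+u$ with respect to that of $Z$. Hence $\E_ZU_w(x,Z)=F_\la(w,x)-b_Q(x)$, and $\bar\cR=\cR_{n,\la}$. By \eqref{eq:tv} and $r_J\leq\la/d$, we have $\min_G\bar\cR\leq\inf_\cW\bar\cR+\eta$.
\end{proof}

\subsubsection{The pruned estimator}

Let $S$ be a set of leaves, and let $N_0\geq\dots\geq N_J\geq1$ be integers. Draw independent pairs $(x_k,z_k)$, $k\leq N_0$, from $\mu$. For $w\in\cW$ in a leaf of $S$, put
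\begin{equation}\label{eq:est}
\hat\cR(w):=\sum_{j=0}^J\frac1{N_j}\sum_{k\leq N_j}D_{Q_j(w)}(x_k)+\frac1{N_J}\sum_{k\leq N_J}U_w(x_k,z_k).
\end{equation}
To compute it, we explore the tree from the root once for each $k$. A \emph{visit} to a node $Q$ of level $j$ consists of three steps.
\begin{enumerate}
\item Compute $b_Q(x_k)$. If $Q$ is a leaf, also compute $g_{x_k}(\psi_{w_Q}(x_k)+\la z_k)$.
\item Run the test \eqref{eq:test}.
\item If the pair does not pass, $j<J$ and $k\leq N_{j+1}$, visit each child of $Q$ that contains a leaf of $S$.
\end{enumerate}
A visit takes at most $2d+4$ calls. Suppose that a term of \eqref{eq:est} belongs to a node that was not visited. Since $(N_j)$ is nonincreasing, the pair passed at a strict ancestor, and the term is zero by \eqref{eq:prune}. So the exploration determines \eqref{eq:est} exactly.

\begin{lem}\label{lem:est}
For $Q\in S$, let $e(Q):=\max_{w\in G_Q}|\hat\cR(w)-\bar\cR(w)|$. Then
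\[
\E\,e(Q)\leq c\sum_{j=0}^J\sqrt{\frac{Hr_j^\tau}{N_j}},\qquad
\E[\text{number of calls}]\leq c\,dH\sum_{j=0}^JN_j\,r_j^\tau\min\{2^{jp},|S|\}.
\]
\end{lem}

\begin{proof}
At most $\min\{2^{jp},|S|\}$ nodes of level $j$ contain a leaf of $S$. For $j\geq1$, such a node $Q'$ is visited by draw $k$ only if $k\leq N_j$ and $(x_k,z_k)\in A_{Q'^-}$. The root is visited $N_0$ times. The second bound follows from \eqref{eq:active}.

For $Q'$ of level $j\geq1$, we have $|D_{Q'}|\leq\ind_{A_{Q'^-}}$, so $\E_\mu D_{Q'}^2\leq cHr_j^\tau$. This also holds at the root. The $j$-th average in \eqref{eq:est} therefore has mean absolute error at most $c(Hr_j^\tau/N_j)^{1/2}$.

It remains to treat the last average, in the smooth regime. There $\|u\|\leq r_J/\la\leq1/d$. On this ball, $\Lambda_w\leq e^{\|z\|}$, and the gradient $d(x)(z-u)\Lambda_w$ with respect to $u$ has norm at most $d(1+\|z\|)e^{\|z\|}\leq de^{2\|z\|}$. Put $\Gamma:=e^{2\|z\|}\ind_{A_Q}$. Using \eqref{eq:prune} and $d/\la\leq1/r_J$, we get
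\[
|U_w|\leq\Gamma,\qquad|U_w-U_{w'}|\leq\Gamma\,\|w-w'\|_\infty/r_J\qquad(w,w'\in G_Q).
\]
For $t\in(0,1]$, cut $Q$ into at most $(3/t)^p$ cubes of side at most $tr_J/2$. This covers $\{U_w:w\in G_Q\}$ by as many brackets of $L^2(\mu)$-width $t\|\Gamma\|_{L^2(\mu)}$. By \eqref{eq:max1} and \eqref{eq:active}, the maximal error of the last average over $G_Q$ has expectation at most $c(Hr_J^\tau/N_J)^{1/2}$.
\end{proof}

\subsubsection{Elimination and proof of Theorem~\ref{thm:opt}}

Estimating all leaves uniformly well would cost a logarithmic factor. We avoid it by discarding leaves in rounds. Suppose first that $p\geq2\tau$. Put
\[
\gamma:=\min\{\tau,\beta/2\},\qquad
\eta_i:=\eta\,2^{-\beta(J-i)/4},\qquad
N_{i,j}:=\big\lceil\eta_i^{-2}\,2^{-\tau j+\gamma|j-i|}\big\rceil .
\]
Since $\gamma\leq\tau$, the integer $N_{i,j}$ is nonincreasing in $j$.

\paragraph{Algorithm.}
Let $S_J$ be the set of all leaves. For $i=J,J-1,\dots,0$, compute \eqref{eq:est} with $S=S_i$, $N_j=N_{i,j}$ and fresh draws from $\mu$. Give each $Q\in S_i$ the score $\min_{G_Q}\hat\cR$. If $i\geq1$, let $S_{i-1}$ consist of the $\lceil2^{-p}|S_i|\rceil$ leaves of lowest score. By induction $|S_i|\leq2^{ip}$, so $S_0$ is a single leaf $Q$. In round $0$, return a minimizer $\hat w$ of $\hat\cR$ on $G_Q$.

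\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Error for $p>2\tau$.} Write $e_i(Q)$ for the errors in round $i$. Given the earlier rounds, Lemma~\ref{lem:est} yields, for each $Q\in S_i$,
\begin{equation}\label{eq:round}
\E\,e_i(Q)\leq c\sqrt H\,\eta_i\sum_{j=0}^J2^{-\gamma|j-i|/2}\leq c\sqrt H\,\eta_i .
\end{equation}
Let $v(Q):=\min_{G_Q}\bar\cR$. The score of $Q$ is within $e_i(Q)$ of $v(Q)$. Let $i\geq1$ and let $Q^*$ minimize $v$ on $S_i$. If $Q^*$ is discarded, every retained $Q$ satisfies $v(Q)\leq v(Q^*)+e_i(Q^*)+e_i(Q)$. Averaging over the retained leaves gives
\[
\min_{S_{i-1}}v-\min_{S_i}v\leq e_i(Q^*)+\frac{2^p}{|S_i|}\sum_{Q\in S_i}e_i(Q).
\]
This is also true if $Q^*$ is retained. Both $S_i$ and $Q^*$ are fixed by the earlier rounds, so the right side has expectation at most $c\sqrt H\eta_i$. No independence between leaves is needed. In round $0$, we have $\bar\cR(\hat w)\leq v(Q)+2e_0(Q)$. Summing over the rounds,
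\begin{equation}\label{eq:err}
\E\,\bar\cR(\hat w)-\min_G\bar\cR\leq c\sqrt H\sum_{i=0}^J\eta_i\leq c\sqrt H\,\eta .
\end{equation}

\emph{Cost for $p>2\tau$.} For all $i$ and $j$,
\[
-2\tau j+\gamma|j-i|+p\min\{i,j\}\leq\beta i-\gamma|j-i| .
\]
Indeed, the left side equals $\beta i-(\beta-\gamma)(i-j)$ if $j\leq i$, and $\beta i-(2\tau-\gamma)(j-i)$ if $j>i$. By Lemma~\ref{lem:est} and $\lceil a\rceil\leq a+1$, the expected cost of round $i$ is at most
\[
c\,dH\Big(\eta_i^{-2}2^{\beta i}\sum_{j=0}^J2^{-\gamma|j-i|}+2^{ip}\sum_{j=0}^Jr_j^\tau\Big)
\leq c\,dH\big(\eta^{-2}2^{\beta J}2^{-\beta(J-i)/2}+2^{ip}\big).
\]
The sum over $i$ is at most $c\,dH(\eta^{-2}2^{\beta J}+2^{pJ})$. By \eqref{eq:scales}, $2^{pJ}=2^{\beta J}2^{2\tau J}\leq4\eta^{-2}2^{\beta J}$ and $2^{\beta J}\leq ch^{-\beta}$. The total is thus at most $c\,dH\eta^{-2}h^{-\beta}$.

\emph{The case $p=2\tau$.} Now $\beta=\gamma=0$. The argument is the same, except that each geometric sum whose ratio involves $\beta$ or $\gamma$ equals $J+1$. The error and the cost are each multiplied by $(J+1)^2\leq c\log^2(e/\eta)$.

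\emph{The case $p<2\tau$.} Here $p=1$ and $\tau>1/2$, and the algorithm has a single round. Compute \eqref{eq:est} on all leaves with $N_j=\lceil\eta^{-2}2^{-j/2}\rceil$, and return a minimizer of $\hat\cR$ on $G$. Since $2^J\leq2\eta^{-1/\tau}\leq2\eta^{-2}$, the expected cost is at most $c\,dH\sum_jN_j2^{(1-\tau)j}\leq c\,dH\eta^{-2}$.

Let $m:=8/(2\tau-1)$. The functions averaged in \eqref{eq:est} are bounded by $e^{2\|z\|}$, whose $L^m(\mu)$-norm is at most $c$. By \eqref{eq:max2}, each level-$j$ error in the proof of Lemma~\ref{lem:est} has $L^m$-norm at most $c\,[(Hr_j^\tau/N_j)^{1/2}+N_j^{-1+1/m}]$. This includes, at level $J$, the maximal error of the last average over $G_Q$. Taking the maximum over at most $2^j$ nodes costs a factor $2^{j/m}$. Therefore
\begin{align*}
\E\max_G|\hat\cR-\bar\cR|
&\leq c\sqrt H\,\eta\sum_{j=0}^J2^{j(1/m+1/4-\tau/2)}+c\,\eta^{2-2/m}\,2^{J(1/m+1/2)}\\
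&\leq c\sqrt H\,\eta+c\,\eta^{2-4/m-1/(2\tau)}\ \leq\ c\sqrt H\,\eta,
\end{align*}
because $1/m<\tau/2-1/4$ and $4/m\leq1-1/(2\tau)$. Hence the conclusion of \eqref{eq:err} holds again.

\emph{Conclusion.} In each case, apply Lemma~\ref{lem:approx} and integrate over the sample, using $\sqrt H\leq H$ and $\E H\leq c\kappa d^{3/2}$ from Lemma~\ref{lem:emp}.
\end{proof}

\begin{remark}[Other computations]\label{rem:arith}
In the rough regime, which includes $\la=0$, the algorithm evaluates $\psi$ once per visit. The bound on oracle calls then also bounds the number of model evaluations. In the smooth regime, scoring a leaf requires the weights $\Lambda_w$ for all $w\in G_Q$. This takes further model evaluations, but no oracle calls.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Inequalities \eqref{eq:m1} and \eqref{eq:m2} are Theorems~\ref{thm:bias} and~\ref{thm:stat}. Let $a:=c\kappa d^{5/2}\geq1$ be the factor in the cost bound of Theorem~\ref{thm:opt}.

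Suppose $p\neq2\tau$. By \eqref{eq:rate}, the inequality $a\eta^{-2}h^{-\beta}\leq B$ is equivalent to $\eta\geq\rate(B/a,\la/d)$. Choose
\[
\eta:=\max\{\rate(B/a,\la/d),\ \log(2n)/n\}.
\]
If $\eta>1$, return any parameter without making a call; the error is at most $1<\eta$. Otherwise run the algorithm. Since $\rate(B/a,\cdot)\leq\sqrt a\,\rate(B,\cdot)$, we obtain \eqref{eq:m3}.

If $p=2\tau$, choose instead $\eta:=\max\{\sqrt{a/B}\,\log(eB),\ \log(2n)/n\}$, with the same convention when $\eta>1$. For $\eta\leq1$ we have $\log(e/\eta)\leq\min\{\log(eB),c\log(2n)\}$. So the budget is respected and the stated bound follows.

Finally, take $\la=\ez$ in \eqref{eq:decomp}. The bias vanishes and $\rate(B,\ez/d)\leq d^{p/2}\rate(B,\ez)$, which gives \eqref{eq:m4}. \qed

\subsection{Sharpness of the rate}\label{sec:lower}

We hide a bandit problem in the normal fan. A \emph{design} consists of a law for $X$, feasible sets, a model $\psi$ with $\cW=[0,1]^p$, and a label $\ell(y,x)\in\{0,\dots,K\}$ for each solution. Put
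\[
\nu_w(k):=\Prob\big[\ell(\hat y_X(\psi_w(X)+\ez Z),X)=k\big].
\]
We call it a \emph{$(q,K)$-design} if $\sum_{k\geq1}\nu_w(k)\leq q$ for all $w$, and if for each $k\geq1$ some $w^k\in\cW$ satisfies $\nu_{w^k}(k)\geq q(1/K+1/6)$. We may append to $X$ an independent coordinate that affects only the cost. This preserves (Lip) and (Fan).

\subsubsection{From designs to lower bounds}

\begin{lem}\label{lem:arms}
Fix a $(q,K)$-design that satisfies $d(x)\leq d$, (Lip) and (Fan). For every learner making at most $B$ calls to $f^0$ in expectation, one can append an independent coordinate to $X$ and choose a cost with values in $[0,1]$ such that
\[
\E\,\mathrm{Exc}(\hat w)\geq\frac q{480}\min\big\{1,\sqrt{K/B}\big\}.
\]
\end{lem}

\begin{proof}
Append an index $\iota$, uniform on $\{1,\dots,I\}$. For a table $\xi\in\{0,1\}^{K\times I}$, let a solution of label $k$ cost $1-\xi_{k,\iota}$ if $k\geq1$, and $1/2$ if $k=0$. With $\bar\xi_k$ the mean of row $k$,
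\[
\cR_{\ez}(w)=\tfrac12-\sum_{k\geq1}\nu_w(k)\big(\bar\xi_k-\tfrac12\big).
\]
Let $\Delta:=\frac1{20}\min\{1,\sqrt{K/B}\}$. Under $\Prob_0$, draw the entries of $\xi$ as independent fair bits. Under $\Prob_k$, give those of row $k$ mean $1/2+\Delta$ instead. Each row mean has standard deviation at most $1/(2\sqrt I)$. Comparing $\hat w$ with $w^k$ gives
\begin{equation}\label{eq:exck}
\E_k\,\mathrm{Exc}(\hat w)\geq\Delta\big(\nu_{w^k}(k)-\E_k\nu_{\hat w}(k)\big)-K/\sqrt I .
\end{equation}

The sample and the linear oracle carry no information on $\xi$, and a call to $f^0$ reveals at most one entry. Let $T_k$ be the number of distinct entries read in row $k$, so that $\sum_k\E_0T_k\leq B$. By the chain rule, the Kullback--Leibler divergence from the law of the learner's transcript under $\Prob_0$ to its law under $\Prob_k$ is
\[
-\tfrac12\log(1-4\Delta^2)\,\E_0T_k\leq4\Delta^2\,\E_0T_k .
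\]
Since $0\leq\nu_{\hat w}(k)\leq q$, Pinsker's inequality gives $\E_k\nu_{\hat w}(k)\leq\E_0\nu_{\hat w}(k)+q\Delta\sqrt{2\E_0T_k}$. Averaging over $k$ and using concavity,
\[
\frac1K\sum_{k=1}^K\E_k\nu_{\hat w}(k)\leq\frac qK+q\Delta\sqrt{2B/K}\leq\frac qK+\frac q{12}.
\]
The average of \eqref{eq:exck} over $k$ is thus at least $q\Delta/12-K/\sqrt I$, which exceeds $q\Delta/24$ for $I$ large. For some fixed table, the expected excess risk is at least this average.
\end{proof}

\subsubsection{Two designs}

\paragraph{A segment.}
Let $\cY=\{-1,1\}$, let $X$ be uniform on $[0,1]$, and let $\psi_w(x)=w_1-x$. Give the two solutions the labels $1$ and $2$. Then (Lip) holds, and so does (Fan), because $\Prob(\rho_w(X)\leq t)\leq\min\{1,2t\}\leq2t^\tau$. Let $\Phi$ be the standard normal distribution function. Since $\ez\leq1$, at $w_1=1$ the solution $+1$ is chosen with probability at least
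\[
\int_0^1\Phi(u)\,du\geq\frac{\Phi(0)+\Phi(1)}2>\frac23 .
\]
The same holds for $-1$ at $w_1=0$. This is a $(1,2)$-design.

\paragraph{A product of polygons.}
The second design uses a fine fan, on instances that are rare enough for (Fan) to hold.

\begin{lem}\label{lem:poly}
Let $s\geq2$ be an integer with $32\sqrt p\,s\,\ez\leq1$. There is an $(s^{-\tau},s^p)$-design with $d(x)=2p$ and $\psi_w$ affine in $w$, which satisfies (Lip) and satisfies (Fan) with $\kappa=64p^{3/2}$.
\end{lem}

\begin{proof}
Identify $\R^{2p}$ with $\mathbb C^p$. An instance is $x=(m,a_1,\dots,a_p)$, with independent entries. Each $a_l$ is uniform on the annulus $\{1/2\leq|a|\leq1\}$. The integer $m$ equals $32s$ with probability $q:=s^{-\tau}$, and $32$ otherwise. Set
\[
\cY(x):=\{y\in\mathbb C^p:\ y_l^m=1\text{ for all }l\},\qquad\psi_w(x)_l:=a_l(1+\mathrm iw_l)/\sqrt p .
\]
Then (Lip) holds, and $|\psi_w(x)_l|\geq1/(2\sqrt p)$. The linear oracle rounds the argument of each $\theta_l$ to the nearest multiple of $2\pi/m$. A tie occurs exactly when some $\theta_l$ lies on one of $m$ equally spaced rays. If $\varphi_l\in[0,\pi/m]$ is the angle from $\theta_l$ to the nearest ray, then
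\begin{equation}\label{eq:rhopoly}
\rho_x(\theta)=\min_l|\theta_l|\sin\varphi_l .
\end{equation}
For $\theta=\psi_w(X)$, the angle $\varphi_l$ is uniform given $m$, and $|\theta_l|\sin\varphi_l\geq\varphi_l/(\pi\sqrt p)$. So $\Prob(\rho_w(X)\leq t\mid m)\leq\min\{1,p^{3/2}mt\}$. Since $\min\{1,u\}\leq u^\tau$,
\[
\Prob(\rho_w(X)\leq t)\leq s^{-\tau}(32p^{3/2}st)^\tau+(32p^{3/2}t)^\tau\leq64p^{3/2}t^\tau .
\]

Cut $[0,\pi/4)^p$ into $K=s^p$ equal cubes. If $m=32s$ and $(\arg(y_l/a_l))_{l\leq p}$ lies in the $k$-th cube, give $y$ the label $k$. All other solutions get the label $0$. Clearly $\sum_{k\geq1}\nu_w(k)\leq q$.

Choose $w^k$ so that $(\arctan w^k_l)_{l\leq p}$ is the center of the $k$-th cube. With probability at least $3q/4$, we have $m=32s$ and $\|Z\|\leq2$. On this event, the perturbation turns each block by at most $\arcsin(4\sqrt p\,\ez)\leq\pi/(16s)$, and rounding turns it by at most $\pi/(32s)$. The sum is less than the half-side $\pi/(8s)$ of a cube. Hence $\nu_{w^k}(k)\geq3q/4\geq q(1/K+1/6)$.
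\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

It suffices to obtain each of the two terms on some problem.

\emph{The term in $B$.} The segment and Lemma~\ref{lem:arms} give the lower bound $cB^{-1/2}$. This settles the case $p\leq2\tau$. Let $p>2\tau$ and $\sigma:=\min\{B^{1/p},1/\ez\}$, so that $\rate(B,\ez)=\sigma^{p/2-\tau}B^{-1/2}$. If $\sigma<64\sqrt p$, the segment again suffices. Otherwise, apply Lemma~\ref{lem:poly} with $s:=\lfloor\sigma/(32\sqrt p)\rfloor$. Here $s\geq2$, $s\geq\sigma/(64\sqrt p)$ and $K=s^p\leq B$. Lemma~\ref{lem:arms} gives
\[
\E\,\mathrm{Exc}(\hat w)\geq\tfrac1{480}\,s^{p/2-\tau}B^{-1/2}\geq c\,\rate(B,\ez).
\]

\emph{The term in $n$.} We use Le Cam's two-point method. Append to the segment an independent sign $\zeta$, and let $f^0(y,(x,\zeta))=(1-y\zeta)/2$. Consider the two laws with $\E\zeta=\pm\Delta$, where $\Delta=1/(4\sqrt n)$. Both oracles are the same under the two laws. If $\pi(w)$ is the probability of choosing $+1$, the risks are $\frac12\mp\Delta(\pi(w)-\frac12)$. Both infima are at most $\frac12-\Delta/6$. So at every $w$, the two excess risks add up to at least $\Delta/3$.

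The divergence between the two laws of the sample is $n\Delta\log\frac{1+\Delta}{1-\Delta}\leq4n\Delta^2=1/4$. Their total variation distance is therefore at most $1/2$. The two expected excess risks add up to at least $\Delta/6$, and one of them is at least $1/(48\sqrt n)$. \qed

\begin{remark}[The hard problems satisfy UW and UBD]
The lower bound does not come from our weaker assumptions. In both designs, $\psi_w(X)$ has a density and a support bounded in terms of $p$ only, so UBD holds. For $\tau<1$, the UW constant at exponent $\tau$ is also bounded independently of $s$ and $\ez$. For the segment, this is because $\psi_w(X)+\ez Z$ has density at most $1$. For the polygons, each block $\theta_l$ of $\psi_w(X)+\ez Z$ is rotation invariant with density at most $p$. Its modulus and its angle are independent, with $\E|\theta_l|^{-\tau}\leq1+2\pi p$ and $\E[(\sin\varphi_l)^{-\tau}\mid m]\leq m^\tau/(1-\tau)$. The claim follows from \eqref{eq:rhopoly} and $\E m^\tau\leq64$.
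\end{remark}

\begin{thebibliography}{99}

\bibitem[Aubin-Frankowski et~al.(2024)]{adpr}
P.-C. Aubin-Frankowski, Y. De Castro, A. Parmentier and A. Rudi. Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200, 2024.

\bibitem[Auer et~al.(2002)]{auer}
P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.

\bibitem[Balcan et~al.(2018)]{balcan18}
M.-F. Balcan, T. Dick and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. \emph{FOCS}, 2018.

\bibitem[Balcan et~al.(2021)]{balcan21}
M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm and E. Vitercik. How much data is sufficient to learn high-performing algorithms? \emph{STOC}, 2021.

\bibitem[Balcan et~al.(2022)]{balcan22}
M.-F. Balcan, C. Seiler and D. Sharma. Output-sensitive ERM-based techniques for data-driven algorithm design. arXiv:2204.03569, 2022.

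\bibitem[Beier and V\"ocking(2006)]{beier}
R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.

\bibitem[Berthet et~al.(2020)]{berthet}
Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.

\bibitem[Block et~al.(2023)]{block}
A. Block, A. Rakhlin and M. Simchowitz. Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430, 2023.

\bibitem[Eisner and Severance(1976)]{eisner}
M. Eisner and D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{J. ACM} 23, 1976.

\bibitem[El~Balghiti et~al.(2023)]{elbalghiti}
O. El Balghiti, A. Elmachtoub, P. Grigas and A. Tewari. Generalization bounds in the predict-then-optimize framework. \emph{Math. Oper. Res.} 48, 2023.

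\bibitem[Elfverson et~al.(2016)]{elfverson}
D. Elfverson, F. Hellman and A. M{\aa}lqvist. A multilevel Monte Carlo method for computing failure probabilities. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 2016.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.} 7, 2006.

\bibitem[Gupta and Huang(2024)]{gupta}
V. Gupta and M. Huang. Decision-focused learning with directional gradients. \emph{NeurIPS}, 2024. arXiv:2402.03256.

\bibitem[Haji-Ali et~al.(2022)]{hajiali}
A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. \emph{SIAM J. Numer. Anal.} 60, 2022.

\bibitem[Heinrich and Sindambiwe(1999)]{heinrich}
S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15, 1999.

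\bibitem[Kleinberg et~al.(2008)]{kleinberg}
R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.

\bibitem[Mulmuley et~al.(1987)]{mvv}
K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem[Parmentier(2021)]{parmentier}
A. Parmentier. Learning structured approximations of combinatorial optimization problems. arXiv:2107.04323, 2021.

\bibitem[R\"oglin and V\"ocking(2007)]{roglin}
H. R\"oglin and B. V\"ocking. Smoothed analysis of integer programming. \emph{Math. Program.} 110, 2007.

\bibitem[Rubinstein and Shapiro(1993)]{rubinstein}
R. Rubinstein and A. Shapiro. \emph{Discrete Event Systems}. Wiley, 1993.

\bibitem[Schiffer et~al.(2026)]{schiffer}
M. Schiffer, H. Hoppe, Y. Su, L. Bouvier and A. Parmentier. Combinatorial optimization augmented machine learning. arXiv:2601.10583, 2026.

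\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix

\section{Technical lemmas}\label{app}

\begin{lem}\label{lem:geom}
Let $\theta\in\R^{d(x)}$ with $d(x)\leq d$, and let $r>0$.
\begin{itemize}
\item[(a)] If $\|\theta'-\theta\|<\rho_x(\theta)$, then $\hat y_x(\theta')=\hat y_x(\theta)$.
\item[(b)] If $\hat y_x$ takes the same value at all the points $\theta\pm2\sqrt d\,re_l$, then it is constant on the closed ball of radius $r$ around $\theta$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The open ball of radius $\rho_x(\theta)$ around $\theta$ is connected and meets no wall. The normal cones cut it into finitely many disjoint, relatively closed sets. Only one of them can be nonempty.

(b) Let $y$ be the common value. Its normal cone is convex, so it contains the convex hull of these points, and hence the ball of radius $2r$ around $\theta$. The closed ball of radius $r$ lies in the interior of the cone. At an interior point, $y$ is the only maximizer: if $y'\neq y$ were tied with it, a small move in the direction $y'-y$ would leave the cone.
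\end{proof}

\begin{lem}\label{lem:cross}
Let $V\geq1$ be a random variable with $\Prob(V>1+u)=e^{-u^2/2}$ for $u\geq0$. Fix $w$, and suppose that a random instance $X$ satisfies $\Prob(\rho_w(X)\leq t)\leq\kappa't^\tau$ for all $t\geq t'$. Let $a,b\geq0$ with $a+b\geq t'$, and let $\chi\geq0$ be nondecreasing. Then
\[
\E\big[\chi(\|Z\|)\,\ind\{\rho_w(X)\leq a+b\|Z\|\}\big]\leq\kappa'(a+b)^\tau\,\E[V\chi(V)].
\]
In particular, $\Prob(\rho_w(X)\leq a+b\|Z\|)\leq3\kappa'(a+b)^\tau$.
\end{lem}

\begin{proof}
Given $X$, the norm $\|Z\|$ is a $1$-Lipschitz function of a standard Gaussian vector and has mean at most $1$. By Gaussian concentration, it is stochastically dominated by $V$. The integrand is nondecreasing in $\|Z\|$, so we may replace $\|Z\|$ by a copy of $V$ independent of $X$. Now $a+bV\leq(a+b)V$ and $(a+b)V\geq t'$. Condition on $V$ and use $V^\tau\leq V$. Finally, $\E V=1+\sqrt{\pi/2}<3$.
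\end{proof}

\begin{lem}\label{lem:emp}
Assume (Lip) and (Fan), and let $t_0:=\max\{\ez,(\log(2n)/n)^{1/\tau}\}\leq1$. There is a function $\hat\kappa\geq1$ of the sample such that $\E\hat\kappa\leq c\kappa$ and
\[
\Prob_n(\rho_w\leq t)\leq\hat\kappa\,t^\tau\qquad\text{for all }w\in\cW\text{ and }t\geq t_0 .
\]
\end{lem}

\begin{proof}
Take a $t_0$-net of $\cW$ for $\|\cdot\|_\infty$ with at most $(2/t_0)^p$ points. For $w'$ in the net and each integer $l\geq0$ with $t_l:=2^lt_0\leq1$, let $Y_{w',l}:=n\Prob_n(\rho_{w'}\leq3t_l)$. There are at most $(2/t_0)^{p+1}$ such variables. Each is binomial with mean at most $3\kappa nt_l^\tau$, so $\E\exp(Y_{w',l})\leq\exp(6\kappa nt_l^\tau)$. Put
\[
\Xi:=\max\Big\{0,\ \max_{w',l}\big(Y_{w',l}-6\kappa nt_l^\tau\big)\Big\},\qquad\hat\kappa:=6\kappa+\frac\Xi{\log(2n)} .
\]
By Jensen's inequality, $\E\,\Xi\leq\log(1+(2/t_0)^{p+1})\leq c\log(2n)$. Hence $\E\hat\kappa\leq c\kappa$.

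The claimed inequality is trivial for $t>1$. For $t\in[t_0,1]$, choose $l$ with $t_l\leq t<2t_l$, and choose $w'$ in the net within $t_0$ of $w$. If $\rho_w\leq t$, then $\rho_{w'}\leq t+t_0\leq3t_l$. Therefore $\Prob_n(\rho_w\leq t)\leq6\kappa t^\tau+\Xi/n\leq\hat\kappa t^\tau$, since $nt^\tau\geq\log(2n)$.
\end{proof}

\begin{lem}[{\citealp[Theorems 2.14.2 and 2.14.5]{vdvw}}]
Let $\mathcal F$ be a class of measurable functions with $|f|\leq\Gamma$ for all $f\in\mathcal F$, where $\Gamma$ is measurable. Let $\xi_1,\dots,\xi_N$ be independent with law $\mu$, and put $\Delta_N:=\sup_{f\in\mathcal F}|N^{-1}\sum_kf(\xi_k)-\E_\mu f|$. Let $N_{[\,]}(u)$ be the least number of brackets of $L^2(\mu)$-width at most $u$ that cover $\mathcal F$. Then
\begin{align}
\E\Delta_N&\leq c_0\frac{\|\Gamma\|_{L^2(\mu)}}{\sqrt N}\int_0^1\sqrt{1+\log N_{[\,]}\big(u\|\Gamma\|_{L^2(\mu)}\big)}\,du,\label{eq:max1}\\
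(\E\Delta_N^m)^{1/m}&\leq c_m\Big(\E\Delta_N+N^{-1+1/m}\|\Gamma\|_{L^m(\mu)}\Big)\qquad(m\geq2),\label{eq:max2}
\end{align}
where $c_m$ depends only on $m$.
\end{lem}

\end{document}
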